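\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\lambda}

\title{$L_2$ Estimation for Count Data When the Dimension Is Proportional to the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cram\'er--von Mises type estimator of the Poisson regression parameter is known to be asymptotically normal when the number $p$ of predictors is fixed. This paper constructs a bias-corrected version whose linear contrasts are $\sqrt n$-consistent and asymptotically normal whenever $p\le\kappa_0n$, where $\kappa_0>0$ is a constant. The predictors may follow any well-conditioned sub-Gaussian distribution, which need not be known, and no sparsity is assumed. In this range the estimator need not be asymptotically linear, but we estimate its variance consistently and so obtain asymptotically exact confidence regions. The linear order is optimal, since $\sqrt n$-consistency is impossible when $p/n\to\infty$. Contaminated and overdispersed counts are also treated.
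\end{abstract}

\section{Introduction}
Poisson regression relates a count $Y$ to a vector $x$ of $p$ predictors through the rate $\la=e^{x'\beta_0}$. Its classical theory keeps $p$ fixed while the sample size $n$ grows. When $p$ is a non-negligible fraction of $n$, that theory becomes misleading. The curvature of the link function can give a single coefficient a bias of order $p/n$, whereas its standard error is of order $n^{-1/2}$.

Minimum distance (MD) estimation chooses the parameter that brings a weighted empirical process closest to its expectation under the model. \citet{Kim} adapted the method to Poisson regression by summing squared discrepancies over the possible values of the count. His main result, Theorem 2.2 there, is the asymptotic normality of the MD estimator for fixed $p$ and bounded rates.

This article carries that conclusion to $p\le\kappa_0n$. We construct a corrected MD estimator $\wh\beta$ and a matrix $\wh\Sigma_n$ such that
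\[
\frac{\sqrt n\,a'(\wh\beta-\beta_0)}{(a'\wh\Sigma_na)^{1/2}}\Rightarrow N(0,1)
\]
for every sequence of unit vectors $a$, and jointly for finitely many of them. When $p=o(n)$, the estimator has the influence function of the original MD estimator. The rates may be unbounded, and the coordinates of $x$ may be dependent and far from Gaussian. To our knowledge, earlier results for Poisson regression with such general predictors require $p$ to be of smaller order than $n$, while those with $p$ proportional to $n$ rest on Gaussian or similar structure. Unlike \citet{Kim}, we take the predictors to be random; Remark \ref{rem:fixed} explains why small leverages of a fixed design cannot suffice here.

The article proceeds as follows. Section \ref{s:lit} reviews the literature, and Section \ref{s:setup} states the assumptions and modifies the distance function. Section \ref{s:bias} defines the estimator, and Section \ref{s:normal} proves the main result, Theorem \ref{thm:main}. Sections \ref{s:robust} and \ref{s:lower} concern robustness and the optimality of the order of $p$. Section \ref{s:gp} deals with generalized Poisson (GP) regression.

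\section{MD estimation}
\subsection{The distance function and earlier work}\label{s:lit}
The MD method goes back to \citet{Wolfowitz}; for regression, see \citet{KD} and \citet{Koul}. Let $f(k;\la)$ and $F(k;\la)$ be the Poisson probability mass function and distribution function. The distance of \citet{Kim} is
\begin{equation}\label{eq:L}
\mathcal L(\beta)=\sum_{j=1}^p\sum_{k=0}^\infty\Big[\sum_{i=1}^nd_{ij}\{\cI(Y_i,k)-H(k,e^{x_i'\beta})\}\Big]^2,
\end{equation}
where $H(k,\la)$ is the mean of $\cI(Y,k)$ under the rate $\la$. He considers $\cI(y,k)=\mathrm I(y=k)$ and $\cI(y,k)=\mathrm I(y\le k)$, labelled $\cF=f$ and $\cF=F$. We add the choice $\cI(y,k)=y\,\mathrm I(k=0)$, labelled $\cF=M$. It amounts to moving the sum over $k$ inside the square in the case $\cF=F$. With weights proportional to the predictors, it gives the maximum likelihood (ML) estimator.

For uncorrected estimators, normality in growing dimension generally requires $p^2/n\to0$; see \citet{Portnoy}, \citet{HS}, and, for recent results on generalized linear models, \citet{CD}. \citet{Lin} showed that the jackknife reaches $p\ll n^{2/3}$, up to logarithms. For sufficiently smooth functionals, the higher-order corrections of \citet{KL} reach $p\le n^\gamma$ for any fixed $\gamma<1$. For $p$ proportional to $n$, nonlinear regression has been studied by \citet{SC}, \citet{Sawaya}, \citet{CLM} and \citet{Bellec}, among others. These works assume Gaussian predictors, or extend the Gaussian answer under structure such as independent coordinates.

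Our correction replaces the terms of a power series by U-statistics. This idea is due to earlier authors; it underlies the higher-order influence functions of \citet{Robins} and the estimators of \citet{KV}. The difficulty is that the usual bounds on the variance of the term of order $m$ contain a factor such as $m!$, so they cannot be summed when $p/n$ is constant. Lemma \ref{lem:gauss} removes this factor. It requires an estimating function that is analytic in $L_2$, and we first modify (\ref{eq:L}) to obtain one.

\subsection{Extension of MD estimation to many predictors}\label{s:setup}
Let $Z_i=(x_i,Y_i)$, $1\le i\le n$, be independent copies of $Z=(x,Y)$, where $Y$ given $x$ is Poisson with rate $\la=e^{x'\beta_0}$. We take $(d_{i1},\dots,d_{ip})'=n^{-1/2}d(x_i)$ for a known function $d$, and abbreviate $d(x)$ to $d$. The dimension, the law of $x$, the function $d$ and $\beta_0$ may all change with $n$.

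We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. A prime denotes transposition without conjugation. Let $\HH$ be the space of square summable sequences $w=(w_k)_{k\ge0}$ in $\mathbb C^p$, with $w'\wt w=\sum_kw_k'\wt w_k$. For $g\in\ell_2$, put $d\otimes g=(g_kd)_{k\ge0}$.

We regard $\cI(y)=(\cI(y,k))_k$ and $H(\la)=(H(k,\la))_k$ as elements of $\ell_2$, after subtracting 1 from all entries if $\cF=F$. In all three cases $|\cI(y+1)-\cI(y)|\le\sqrt2$. The derivatives of $H$ are expected differences of $\cI$, so $|\partial H|\le\sqrt2$ and $|\partial^2H|\le2\sqrt2$. Define $\Gamma:\mathbb C^p\to\HH$ by
\[
\Gamma v=\E[(x'v)\,d\otimes\la\,\partial H(\la)].
\]
We assume the following for a known constant $K\ge1$.
\begin{itemize}
\item[(\textbf{a.1})] For all unit $v\in\R^p$, $\E e^{(v'x)^2/K^2}\le2$ and $\E e^{(v'd)^2/K^2}\le2$.
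\item[(\textbf{a.2})] $|\beta_0|\le K$.
\item[(\textbf{a.3})] The eigenvalues of $\E xx'$ and of $\Gamma'\Gamma$ are at least $1/K$.
\end{itemize}
Positive constants $c,C$ depend only on $K$, unless subscripts show further dependence, and $n$ is always taken large. The influence function of the MD estimator and its covariance matrix are
\begin{equation}\label{eq:phi}
\phi(Z)=(\Gamma'\Gamma)^{-1}\Gamma'[d\otimes\{\cI(Y)-H(\la)\}],\qquad\Sigma=\E\phi\phi'.
\end{equation}

\begin{rem}
By (a.1), the bound on $\E xx'$ and the Cauchy--Schwarz (CS) inequality, there is $T=T(K)$ such that
\begin{equation}\label{eq:trunc}
\E[(v'x)^2;\ |x'\beta|\le T,\ |x'\beta_0|\le T]\ge1/(2K)\qquad(|v|=1,\ |\beta|\le K).
\end{equation}
Hence, for $d=x$, the component $k=0$ already gives the condition on $\Gamma'\Gamma$, with a larger $K$. Note also that $\Sigma$ contains the covariances of $\cI(Y,k)$ and $\cI(Y,l)$ for $k\ne l$. These have to be added to the matrix $\Omega_n$ displayed in \citet{Kim}.
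\end{rem}

For $\cF=f$ or $F$, the function $H(e^{x'\beta})$ grows doubly exponentially at complex $\beta$. We shall replace it by an expression that is linear in the rate. For $\mu>0$, let
\[
g(y,\mu)=\frac1{\mu f(y;\mu)}\sum_{j=0}^yf(j;\mu)\{\cI(j)-H(\mu)\}.
\]
This is the solution of the Stein equation of \citet{Chen}. The bound below is a vector form of one in \citet{BX}.

\begin{lem}\label{lem:stein}
We have $|g(y,\mu)|\le\sqrt2$. If $Y$ is Poisson with rate $\la$, then
\[
\E\{\cI(Y)-H(\mu)+(\la-\mu)g(Y,\mu)\}=0.
\]
\end{lem}
\begin{proof}
Write $f_j=f(j;\mu)$. The sum defining $g$ equals $\sum_{j\le y<l}f_jf_l\{\cI(j)-\cI(l)\}$. Its norm is at most
\[
\sqrt2\sum_{j\le y<l}f_jf_l(l-j)=\sqrt2\sum_{j\le y}f_j(\mu-j)=\sqrt2\,\mu f_y.
\]
Next, $\mu g(y,\mu)-yg(y-1,\mu)=\cI(y)-H(\mu)$. Take expectations and use $\E Yg(Y-1,\mu)=\la\E g(Y,\mu)$.
\end{proof}

The value of $\mu$ will come from a pilot estimator. Put
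\[
n_0=\lceil\sqrt{np}\,\rceil,\qquad N=\lceil\log^2n\rceil,\qquad B=\lceil\sqrt n\,\rceil,\qquad n_1=n-n_0-2NB.
\]
Split the data into a main sample $Z_1,\dots,Z_{n_1}$, a pilot sample of size $n_0$, and $2NB$ spare observations. Until Section \ref{s:lower} we assume $p\le\kappa_0n$, where $\kappa_0=\kappa_0(K)$ is small. In particular $n_1\ge n/2$. The pilot is a standard median-of-means construction \citep[see][]{LM}.

\begin{lem}\label{lem:pilot}
Let $\epsilon_n=\{(p+\log n)/n_0\}^{1/3}$, so that $\epsilon_n\le(p/n)^{1/6}+o(1)$. There is an estimator $b$, based on the pilot sample, such that $|b|\le K$ and $\mathbb P(|b-\beta_0|>C\epsilon_n)\le1/n$.
\end{lem}
\begin{proof}
Let $M(\beta)=\E x(Y-e^{x'\beta})$. Monotonicity of the exponential, (\ref{eq:trunc}) and (a.1) give
\[
c|\beta-\beta_0|\le|M(\beta)|\le C|\beta-\beta_0|\qquad(|\beta|\le K).
\]
Divide the pilot sample into groups of size $\lceil\epsilon_n^{-2}\rceil$. There are at least $(p+\log n)/(4\epsilon_n)$ groups. Let $\wh M(\beta,v)$ be the median of the group averages of $v'x_i(Y_i-e^{x_i'\beta})$. For unit $v$, Chebyshev's inequality puts each average within $C\epsilon_n$ of $v'M(\beta)$ with probability at least $7/8$. By Hoeffding's inequality, the median fails to be that close with probability at most $\exp\{-c(p+\log n)/\epsilon_n\}$.

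Let $\beta$ range over an $\epsilon_n$-net of the ball of radius $K$, and $v$ over a $1/2$-net of the unit sphere. There are at most $(C/\epsilon_n)^p$ pairs. Since $\epsilon_n$ is small, no failure occurs with probability at least $1-1/n$. Let $b$ minimize $\max_v|\wh M(\beta,v)|$ over the net. Comparison with the net point nearest to $\beta_0$ gives $|M(b)|\le C\epsilon_n$.
\end{proof}

We now condition on $b$, and write $\mu=e^{x'b}$, $u_0=\beta_0-b$ and $\delta=|u_0|$. For $u\in\mathbb C^p$, define
\[
\psi(Z,u)=d\otimes\{\cI(Y)-H(\mu)+\mu(e^{x'u}-1)g(Y,\mu)\},\qquad W(u)=\E\psi(Z,u).
\]
The modified distance function is $|\sum_i\psi(Z_i,\beta-b)|^2$. At $\beta=b$ its summands are those of (\ref{eq:L}), up to scale.

Let $\BB$ be the Banach space of power series $V(u)=\sum_{j\ge0}V_j[u,\dots,u]$, with symmetric $j$-linear maps $V_j$ into $\HH$ and norm $\|V\|_\BB=\sum_j\|V_j\|$. Then $\psi(Z)=\psi(Z,\cdot)$ belongs to $\BB$, and for $j\ge1$
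\[
\psi_j(Z)[v_1,\dots,v_j]=\frac\mu{j!}\prod_{l=1}^j(x'v_l)\;d\otimes g(Y,\mu).
\]

\begin{lem}\label{lem:mom}
For $q\ge2$, $j\ge0$ and unit vectors $w\in\HH$, $v_1,\dots,v_j\in\mathbb C^p$,
\begin{equation}\label{eq:mom}
\begin{split}
\|w'\psi_j(Z)[v_1,\dots,v_j]\|_q&\le C_q4^{-j},\\
\|\psi_j(Z)[v_1,\dots,v_j]\|_q&\le C_q4^{-j}\sqrt p.
\end{split}
\end{equation}
Moreover, $W(u_0)=0$, $|W(0)|\le C\delta$, and $\|DW(u)+\Gamma\|\le C\delta$ for $u\in\{0,u_0\}$.
\end{lem}
\begin{proof}
We have $|w'(d\otimes g)|\le|g|(\sum_k|w_k'd|^2)^{1/2}$. By Minkowski's inequality and (a.1), the last factor has $L_q$ norm at most $C_q$, and $\|d\|_q\le C_q\sqrt p$. Also $\|\mu\|_q+\|Y\|_q\le C_q$ and $\|\prod_lx'v_l\|_q\le(C\sqrt{qj})^j$. H\"older's inequality now gives (\ref{eq:mom}). For $j=0$ we use $|\cI(Y)-H(\mu)|\le\sqrt2(Y+\mu)$.

Lemma \ref{lem:stein} gives $W(u_0)=0$. It also shows that
\[
\E\{g(Y,\mu)\mid x\}=-\int_0^1\partial H(\mu+t(\la-\mu))\,dt,
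\]
which is within $\sqrt2|\la-\mu|$ of $-\partial H(\la)$. Since $\|\la-\mu\|_q\le C_q\delta$, the remaining claims follow from H\"older's inequality.
\end{proof}

By the CS inequality, the first bound in (\ref{eq:mom}) implies, for every square integrable function $e$,
\begin{equation}\label{eq:weak}
\|\E e(Z)\psi_j(Z)\|\le C4^{-j}\|e\|_2,\qquad\|\E e(Z)\psi(Z)\|_\BB\le C\|e\|_2.
\end{equation}
In particular $\|W\|_\BB\le C$.

\subsection{Bias reduction to all orders}\label{s:bias}
For $V\in\BB$, consider the gradient step for the distance $V(u)'V(u)/2$,
\[
\Phi_V(u)=u-s\,DV(u)'V(u).
\]
Solve $u=t\Phi_V(u)$ as a power series $\sum_{l\ge1}t^lu_l(V)$. Thus $u_1(V)=-sV_1'V_0$, and $u_{l+1}(V)$ is the coefficient of $t^l$ in $\Phi_V(\sum_{i=1}^lt^iu_i(V))$. By induction, $u_l$ is a polynomial of degree at most $2l$ in finitely many of the $V_j$. Put $R(V)=\sum_{l=1}^Nu_l(V)$.

\begin{lem}\label{lem:fix}
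There are $s,r,\rho\in(0,1/2)$, depending only on $K$, with the following property. If $\delta\le r^2$, $\|V-W\|_\BB\le r^2$ and $|t|\le1+\rho$, then $t\Phi_V$ maps the ball $\{|u|\le r\}$ of $\mathbb C^p$ into itself, and $\|tD\Phi_V\|\le1-\rho$ there. Its fixed point $u(t,V)$ is holomorphic in $(t,V)$, and
\begin{equation}\label{eq:R}
u(1,W)=u_0,\qquad|R(V)|\le C,\qquad|R(V)-u(1,V)|\le C(1+\rho)^{-N}.
\end{equation}
\end{lem}
\begin{proof}
The matrix $\Gamma'\Gamma$ is real and symmetric, with eigenvalues in $[1/K,C]$. Choose $s$ and $\rho$ so that $\|I-s\Gamma'\Gamma\|\le1-4\rho$. For $|u|\le r$, Lemma \ref{lem:mom} gives
\[
V(u)=-\Gamma u+O(r^2),\qquad DV(u)=-\Gamma+O(r),\qquad D^2V(u)=O(1).
\]
For small $r$ it follows that $|\Phi_V(u)|\le(1-2\rho)r$ and $\|D\Phi_V(u)\|\le1-2\rho$. The fixed point is a uniform limit of holomorphic iterates, so it is holomorphic. Cauchy's inequality gives $|u_l(V)|\le r(1+\rho)^{-l}$. Finally, $W(u_0)=0$ implies $\Phi_W(u_0)=u_0$.
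\end{proof}

Write $R(V)=\sum_{m\le2N}R_m[V,\dots,V]$ with $R_m$ symmetric and $m$-linear. These maps do not depend on any unknown quantity. Let $\sum^*$ denote summation over distinct indices of the main sample, and let $(n_1)_m=n_1!/(n_1-m)!$. The \emph{corrected MD estimator} is
\begin{equation}\label{eq:est}
\wh\beta=b+\sum_{m\le2N}\frac1{(n_1)_m}\sum\nolimits^*R_m[\psi(Z_{i_1}),\dots,\psi(Z_{i_m})].
\end{equation}
For example, $u_1$ contributes one gradient step for the modified distance, with the diagonal terms of its double sum deleted. Given $b$, the mean of $\wh\beta$ is $b+R(W)$. By (\ref{eq:R}), this differs from $\beta_0$ by less than any power of $1/n$.

To estimate the covariance we use an iterated jackknife; see \citet{ES} and \citet{BH} for the identities behind it. Fix $B$ disjoint blocks of $2N$ indices in the main sample, and assign a different spare observation to each of these indices. Let $\wh\beta^A$ be (\ref{eq:est}) computed after the observations with indices in $A$ are replaced by their spares. With $S_{jl}$ the first $j$ indices of block $l$, define
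\begin{equation}\label{eq:Shat}
\begin{split}
\Delta_{jl}&=\sum_{A\subset S_{jl}}(-1)^{|A|}\wh\beta^A,\\
\wh\Sigma_n&=n\sum_{j=1}^{2N}\frac{(-1)^{j-1}}{2^j}\binom{n_1}j\frac1B\sum_{l=1}^B\Delta_{jl}\Delta_{jl}'.
\end{split}
\end{equation}

\subsection{Asymptotic normality of the corrected MD estimator}\label{s:normal}
In the lemmas of this section, $b$ is any nonrandom sequence with $|b|\le K$ and $\delta\le\delta_0$, where $\delta_0\le r^2$ is a small constant. Also, $a$ is any sequence of unit vectors in $\R^p$.

Let $T_m=D^mR(W)/m!$. Cauchy's inequality and (\ref{eq:R}) give $|T_m[V,\dots,V]|\le Cr^{-2m}\|V\|_\BB^m$. Polarization costs a factor of at most $e^m$, so
\begin{equation}\label{eq:T}
\|T_m\|\le C^m\qquad(m\ge1).
\end{equation}
Put $\bar\psi=\psi-W$ and $h_m(z_1,\dots,z_m)=a'T_m[\bar\psi(z_1),\dots,\bar\psi(z_m)]$. This kernel is real and symmetric. It is also degenerate, meaning that its mean in each argument is zero. Substituting $\psi=W+\bar\psi$ in (\ref{eq:est}) yields the Hoeffding decomposition
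\begin{equation}\label{eq:hoef}
\begin{split}
\sqrt n\,a'\{\wh\beta-b-R(W)\}&=\sum_{m=1}^{2N}U_m,\\
U_m&=\frac{\sqrt n}{(n_1)_m}\sum\nolimits^*h_m(Z_{i_1},\dots,Z_{i_m}).
\end{split}
\end{equation}
The $U_m$ are uncorrelated, with variances $\sigma_m^2=n\,m!\,\|h_m\|_2^2/(n_1)_m$. We begin with a bound for each fixed order.

\begin{lem}\label{lem:Lq}
For $m\ge1$ and $q\ge2$, $\|h_m\|_q\le C_{m,q}\,p^{(m-1)/2}$.
\end{lem}
\begin{proof}
Fix $t$ with $|t|=1+\rho$. For $S\subset\{1,\dots,m\}$, let $u_S$ be the mixed derivative of $u(t,W+\sum_{i\le m}\varepsilon_i\bar\psi(Z_i))$ with respect to $(\varepsilon_i)_{i\in S}$ at $\varepsilon=0$. It depends only on $(Z_i)_{i\in S}$, and $u_\emptyset$ is nonrandom. We show by induction that, for nonempty $S$ and nonrandom unit $v$,
\begin{equation}\label{eq:ind}
\|v'u_S\|_q\le C_{m,q}\,p^{(|S|-1)/2},\qquad\|u_S\|_q\le C_{m,q}\,p^{|S|/2}.
\end{equation}
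The second bound follows from the first by Minkowski's inequality.

Differentiate $u=t\Phi_V(u)$ and solve for $u_S$, using $\|(I-tD\Phi_W(u_\emptyset))^{-1}\|\le1/\rho$. This expresses $v'u_S$ as a sum of at most $C_m$ terms
\[
\big(D^{j+1}V(u_\emptyset)[\wt v,u_{S_1},\dots,u_{S_j}]\big)'\,D^l\wt V(u_\emptyset)[u_{S_{j+1}},\dots,u_{S_{j+l}}].
\]
Here $\wt v$ is nonrandom with $|\wt v|\le C$, and each of $V,\wt V$ is either $W$ or some $\bar\psi(Z_i)$. These indices $i$ and the proper subsets $S_1,\dots,S_{j+l}$ partition $S$, so the random ingredients of a term are independent. Summing the power series shows that (\ref{eq:mom}) holds also for the derivatives of $\bar\psi$ at $u_\emptyset$, with constants $C_{m,q}$.

If $V$ or $\wt V$ is random, condition on all other ingredients and apply the first bound of (\ref{eq:mom}) to it. If neither is random, condition on all but $u_{S_1}$ and apply the first bound of (\ref{eq:ind}). In both cases, apply the second bounds to the remaining random ingredients. The total power of $p$ is $(|S|-1)/2$, which proves (\ref{eq:ind}). Finally, Cauchy's formula gives
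\[
m!\,h_m(Z_1,\dots,Z_m)=\frac1{2\pi\mathrm i}\oint_{|t|=1+\rho}a'u_{\{1,\dots,m\}}\sum_{l=1}^Nt^{-l-1}\,dt,
\]
and the sum over $l$ is bounded by $1/\rho$.
\end{proof}

The next lemma is the key step. For two kernels, let $h\otimes_l\wt h$ be their product integrated over $l$ common arguments. We compute the norm of $h_m$ by evaluating $T_m$ at a complex Gaussian element of $\BB$, through the isometry of \citet{Bargmann}. That element has norm of order $\sqrt p$, although a single $\psi(Z_i)$ may have norm as large as $e^{c\sqrt p}$. The second assertion follows the idea of the second-order Poincar\'e inequalities of \citet{Chatterjee} and \citet{NPR}.

\begin{lem}\label{lem:gauss}
For all $m\ge1$,
\[
m!\,\|h_m\|_2^2\le C^m(p+m)^{m-1}.
\]
For $1\le l<m$, $\|h_m\otimes_lh_m\|_2^2\le C_m\,p^{2m-3}$.
\end{lem}
\begin{proof}
Let $e_1,e_2,\dots$ be a real orthonormal basis of the square integrable functions of $Z$ with mean zero. Let $\zeta_1,\dots,\zeta_J$ be independent standard complex normal variables, and put
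\[
\GG=\sum_{i=1}^J\zeta_i\,\E\{e_i(Z)\psi(Z)\}\in\BB.
\]
By (\ref{eq:weak}), the linear map $\zeta\mapsto\GG$ has norm at most $C$. We claim that, uniformly in $J$ and $q\ge2$,
\begin{equation}\label{eq:G}
(\E\|\GG\|_\BB^q)^{1/q}\le C\sqrt{p+q}.
\end{equation}
For fixed unit vectors, $|\GG_j[v_1,\dots,v_j]|$ has mean at most $C4^{-j}\sqrt p$, by Bessel's inequality and (\ref{eq:mom}) with $q=2$. It is a $C4^{-j}$-Lipschitz function of $\zeta$, by (\ref{eq:weak}). For $j\ge1$, the norm $\|\GG_j\|$ is at most twice the maximum over tuples from a $1/(2j)$-net of the unit sphere, and there are at most $(1+4j)^{2pj}$ such tuples. Gaussian concentration and a union bound give
\[
(\E\|\GG_j\|^q)^{1/q}\le C(j+1)4^{-j}\sqrt{p+q}\qquad(j\ge0).
\]
Summing over $j$ proves (\ref{eq:G}).

Let $h$ be the projection of $h_m$ on the span of the products of $e_1,\dots,e_J$, and let $h_{i_1\dots i_m}$ be its coefficients. By multilinearity,
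\[
\Pi(\zeta):=a'T_m[\GG,\dots,\GG]=\sum h_{i_1\dots i_m}\zeta_{i_1}\cdots\zeta_{i_m}.
\]
Put $Q=|\nabla\Pi|^2$. Wick's formula for complex normal variables pairs each $\zeta$ with a $\bar\zeta$, and hence $\E Q=m\cdot m!\,\|h\|_2^2$. On the other hand, (\ref{eq:T}) gives $|\nabla\Pi|\le C^m\|\GG\|_\BB^{m-1}$. Together with (\ref{eq:G}), this proves the first assertion for $h$.

Now apply Wick's formula to $\E Q^2$, which involves four copies of $h$. A pairing in which the two copies from the first factor $Q$ share $l$ indices, counting the index of differentiation, contributes $m^4\|h\otimes_lh\|_2^2$. Every $l\in\{1,\dots,m\}$ occurs, and the pairings with $l=m$ sum to $(\E Q)^2$. For $l<m$, the Gaussian Poincar\'e inequality and $\|\nabla^2\Pi\|\le C_m\|\GG\|_\BB^{m-2}$ therefore give
\[
\|h\otimes_lh\|_2^2\le\operatorname{Var}Q\le C\,\E\{|\nabla\Pi|^2\|\nabla^2\Pi\|^2\}\le C_m\E\|\GG\|_\BB^{4m-6}\le C_m\,p^{2m-3}.
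\]
Since $h_m$ is degenerate, $h\to h_m$ in $L_2$ as $J\to\infty$. Both bounds pass to the limit.
\end{proof}

Since $(n_1)_m\ge(n/4)^m$ for $m\le2N$, a small enough $\kappa_0$ gives
\begin{equation}\label{eq:geom}
\sigma_m^2\le C\Big\{\frac{C(p+2N)}n\Big\}^{m-1}\le C4^{-m},\qquad\sum_{m\ge2}\sigma_m^2\le\frac{C(p+2N)}n.
\end{equation}
We next identify the linear term.

\begin{lem}\label{lem:lin}
We have $\|h_1-a'\phi\|_2\le C\delta+o(1)$ and $c\le a'\Sigma a\le C$. Consequently, $\sigma_1^2\ge c$ if $\delta_0$ is small enough.
\end{lem}
\begin{proof}
The point $u(1,V)$ solves $DV(u)'V(u)=0$, and $W(u_0)=0$. Its derivative at $W$ is therefore the map $V\mapsto-(G'G)^{-1}G'V(u_0)$, where $G=DW(u_0)$. By (\ref{eq:R}) and Cauchy's inequality, $T_1$ differs from this map by $o(1)$ in operator norm. By (\ref{eq:weak}) and duality, the effect on $h_1$ is $o(1)$ in $L_2$. Now $\|G+\Gamma\|\le C\delta$, and
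\[
\psi(Z,u_0)-d\otimes\{\cI(Y)-H(\la)\}=d\otimes\{H(\la)-H(\mu)+(\la-\mu)g(Y,\mu)\}.
\]
The last braces have norm at most $2\sqrt2|\la-\mu|$. H\"older's inequality, as in Lemma \ref{lem:mom}, gives the first claim and $a'\Sigma a\le C$.

Finally, $\operatorname{Cov}(\cI(Y),Y\mid x)=\la\,\partial H(\la)$, so $\E[\phi\,(Y-\la)x']=I$. The CS inequality yields $1\le(a'\Sigma a)\,\E\la(a'x)^2\le C\,a'\Sigma a$.
\end{proof}

Let $\Sigma_n$ be the covariance matrix of $\sqrt n\,\wh\beta$ given $b$, so that $a'\Sigma_na=\sum_m\sigma_m^2\in[c,C]$. The first part of the next lemma is a central limit theorem of the type of \citet{deJong}, which we prove directly.

\begin{lem}\label{lem:clt}
We have $(a'\Sigma_na)^{-1/2}\sum_mU_m\Rightarrow N(0,1)$ and $a'(\wh\Sigma_n-\Sigma_n)a=o_p(1)$.
\end{lem}
\begin{proof}
Put $\bar h_m=n^{-(m-1)/2}h_m$. For fixed $m$, $U_m$ is a bounded multiple of $n^{-m/2}\sum^*\bar h_m$. By Lemma \ref{lem:Lq}, every $L_q$ norm of $\bar h_m$ is bounded. Viewing kernels as Hilbert--Schmidt operators, we obtain from Lemma \ref{lem:gauss}
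\begin{equation}\label{eq:contr}
\|\bar h_m\otimes_l\bar h_{m'}\|_2\le\|\bar h_m\otimes_l\bar h_m\|_2^{1/2}\|\bar h_{m'}\|_2=O(n^{-1/4})\qquad(1\le l<m,\ l\le m').
\end{equation}

Expand $\E U_{m_1}\cdots U_{m_q}$ for fixed $m_1,\dots,m_q$, and group the terms by the pattern of coincidences among the indices. If some index occurs only once, the term vanishes by degeneracy. If all occur at least twice and one occurs at least three times, there are at most $(\sum_im_i-1)/2$ distinct indices. By H\"older's inequality, such patterns contribute $O(n^{-1/2})$.

Each remaining pattern is a multigraph without loops, whose vertices are the $q$ kernels and whose edges are the indices. Its expectation can be computed by merging two kernels at a time and integrating out their common arguments. By the CS inequality, the $L_2$ norm of a merged kernel is at most the product of the two norms. If a component has three or more vertices, start with two adjacent vertices of which one has another neighbour. Then (\ref{eq:contr}) shows that the pattern contributes $o(1)$. Only the patterns that match the kernels in pairs survive, and so
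\[
\E U_{m_1}\cdots U_{m_q}=\sum_{\text{pairings}}\ \prod_{\{i,j\}}\E U_{m_i}U_{m_j}+o(1).
\]
Thus, for fixed $m_0$, the moments of $\sum_{m\le m_0}U_m$ differ by $o(1)$ from those of a centred normal variable with the same variance. By (\ref{eq:geom}), the other terms have total variance at most $C4^{-m_0}$. Letting $n\to\infty$ and then $m_0\to\infty$ proves the first claim.

For the second, put $X_{jl}=\{n2^{-j}\binom{n_1}j\}^{1/2}a'\Delta_{jl}$. The alternating sum in (\ref{eq:Shat}) removes every term of (\ref{eq:hoef}) whose index set does not contain $S_{jl}$. It turns each of the others into $2^j$ orthogonal terms. Hence the part of $X_{jl}$ of order $m$ has variance
\[
n\binom{n_1}j\binom{n_1-j}{m-j}\binom{n_1}m^{-2}\|h_m\|_2^2=\binom mj\sigma_m^2.
\]
Since $\sum_{j\ge1}(-1)^{j-1}\binom mj=1$, we get $\E a'\wh\Sigma_na=a'\Sigma_na$.

By (\ref{eq:geom}), $\sum_{m>m_0}2^m\sigma_m^2\le C2^{-m_0}$. The CS inequality then shows that deleting the orders $m>m_0$ from all the $X_{jl}$ changes $a'\wh\Sigma_na$ by at most $C2^{-m_0/2}$ in $L_1$. For fixed $m_0$, delete also the terms that contain a block index outside $S_{jl}$. They form a fraction $O(BN/n)$ of the orthogonal terms, so the further change is $o(1)$ in $L_1$.

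What remains of $X_{jl}$, say $\wt X_{jl}$, is a bounded linear combination of sums $n^{-(m-j)/2}\sum\bar h_m$. In each sum, $j$ arguments are fixed observations or spares of block $l$, and the other $m-j$ run over distinct indices outside the blocks. Counting patterns of the running indices gives $\E\wt X_{jl}^4=O(1)$. In $\E\wt X_{j1}^2\wt X_{j2}^2$, degeneracy forces the first two kernels to share their $j$ fixed arguments, and likewise the last two. The preceding argument then leaves only the pairing of the first with the second and the third with the fourth. Hence $\operatorname{Cov}(\wt X_{j1}^2,\wt X_{j2}^2)=o(1)$. As $B\to\infty$, the variance of $B^{-1}\sum_l\wt X_{jl}^2$ tends to zero. Letting $m_0\to\infty$ completes the proof.
\end{proof}

We are now ready for the main result.

\begin{thm}\label{thm:main}
For every $K$ there are $\kappa_0>0$ and $C<\infty$ with the following property. Let $\cF\in\{f,F,M\}$, suppose that \textup{(a.1)--(a.3)} hold, and let $p\le\kappa_0n$. Then, for fixed $q$ and every sequence of $q\times p$ matrices $L_n$ with orthonormal rows,
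\begin{equation}\label{eq:main}
\sqrt n\,(L_n\wh\Sigma_nL_n')^{-1/2}L_n(\wh\beta-\beta_0)\Rightarrow N(0,I_q).
\end{equation}
With probability tending to one, the eigenvalues of $L_n\wh\Sigma_nL_n'$ lie in $[1/C,C]$. Moreover,
\[
\|L_n(\wh\Sigma_n-\Sigma)L_n'\|\le C(p/n)^{1/6}+o_p(1).
\]
If $p=o(n)$, then also
\begin{equation}\label{eq:linear}
\sqrt n\,L_n(\wh\beta-\beta_0)=n^{-1/2}\sum_{i=1}^nL_n\phi(Z_i)+o_p(1).
\end{equation}
\end{thm}
\begin{proof}
For small $\kappa_0$, Lemma \ref{lem:pilot} gives $\delta\le C\epsilon_n\le\delta_0$ with probability tending to one. The preceding lemmas hold along every sequence of such $b$ and of unit vectors $a$, hence uniformly in both. We may therefore argue given $b$.

The bias is $o(n^{-1/2})$ by (\ref{eq:R}). For $v\in\R^q\setminus\{0\}$, apply Lemma \ref{lem:clt} with $a$ proportional to $L_n'(L_n\Sigma_nL_n')^{-1/2}v$. The Cram\'er--Wold device gives (\ref{eq:main}) with $\Sigma_n$ in place of $\wh\Sigma_n$. The same lemma and polarization give $L_n(\wh\Sigma_n-\Sigma_n)L_n'=o_p(1)$. Since the eigenvalues of $\Sigma_n$ lie in $[c,C]$, this proves (\ref{eq:main}) and the claim on eigenvalues. The last two claims follow from (\ref{eq:hoef}), (\ref{eq:geom}), Lemma \ref{lem:lin} and $1-n_1/n\le\sqrt{p/n}+o(1)$.
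\end{proof}

\begin{rem}
The law of the data may change with $n$, so Wald regions based on (\ref{eq:main}) have asymptotically exact coverage uniformly under (a.1)--(a.3). For fixed $p$ and $L_n=I_p$, we recover the limit law of the original MD estimator. For $\cF=M$ and $d=x$, we have $\Sigma=(\E\la xx')^{-1}$, so the estimator is efficient whenever $p=o(n)$.
\end{rem}

\begin{rem}
When $p$ is proportional to $n$, the higher-order terms do contribute to the limit. Take $\cF=M$, $d=x\sim N(0,I_p)$ and $\beta_0=0$. Then $u(1,V)$ is the zero of $V$, and $W(u_0+v)=-v\,e^{v'v/2}$. Expanding to second order shows that, up to a negligible truncation error, $h_2$ is the symmetrization of $-a'(x_1x_1'-I)x_2(Y_2-1)$. Hence $2\|h_2\|_2^2=p+1+o(1)$ and $\sigma_2^2\ge p/n-o(1)$. Thus (\ref{eq:linear}) fails, and $\wh\Sigma_n$ cannot be replaced by the classical matrix $\Sigma=I_p$.
\end{rem}

\subsection{Robustness of the corrected MD estimator}\label{s:robust}
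For $\cF=f$, the response enters $\psi$ only through bounded functions. The main theorem therefore tolerates $o(\sqrt n)$ outliers of any size.

\begin{thm}
Let $\cF=f$, and let the assumptions of Theorem \ref{thm:main} hold for the uncontaminated data. Suppose that each response is independently replaced, with probability $\alpha=o(n^{-1/2})$, by a count from an arbitrary law that may depend on $x$. Then \textup{(\ref{eq:main})} still holds.
\end{thm}
\begin{proof}
The groups in Lemma \ref{lem:pilot} have size $O(n^{1/3})$. Each is contaminated with probability $o(1)$, so that lemma remains valid. Since $|\cI-H|\le2$ and $|g|\le\sqrt2$, (\ref{eq:mom}) holds for every conditional law of $Y$. The new mean $W_\alpha$ of $\psi$ thus satisfies $\|W_\alpha-W\|_\BB\le C\alpha$.

The bounds of Lemma \ref{lem:fix} hold on the ball of radius $r^2/2$ about $W_\alpha$. By Cauchy's inequality, $R$ and $DR$ change by $O(\alpha)$ between $W$ and $W_\alpha$. Hence the bias is still $o(n^{-1/2})$. Also $\sigma_1^2\ge c$, because a variance under the mixture is at least $1-\alpha$ times the variance under the Poisson component. The proofs of Lemmas \ref{lem:Lq}, \ref{lem:gauss} and \ref{lem:clt} now apply with $W_\alpha$ in place of $W$.
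\end{proof}

\subsection{Optimality of the order of the dimension}\label{s:lower}
The range $p\le\kappa_0n$ cannot be enlarged in order of magnitude. The proof hides a common direction in one predictor and in the coefficients, as \citet{CG} did for linear regression.

\begin{thm}
Let $d=x$, let $K$ be sufficiently large, and suppose that $p/n\to\infty$. Then no estimator of the first coordinate of $\beta_0$ is $\sqrt n$-consistent uniformly under \textup{(a.1)--(a.3)}.
\end{thm}
\begin{proof}
Put $\tau^2=n^{-1/2}\min(p/n,n)^{1/4}$. Then $\sqrt n\,\tau^2\to\infty$, $n\tau^2/\sqrt p\to0$ and $\tau^2\le n^{-1/4}$. Let $z\sim N(0,I_{p-1})$ and $e\sim N(0,1)$ be independent. For a unit vector $w$, set
\[
\xi=\tau w'z+\sqrt{1-\tau^2}\,e,\qquad x=(\xi,z')',\qquad\beta_0=\pm(-\tau^2,\tau w')'.
\]
The assumptions hold, and $\eta=x'\beta_0\sim N(0,\tau^2-\tau^4)$ is independent of $\xi$. Let $P_*$ be the law under which $z,\xi,Y$ are independent with their present marginals. It depends neither on $w$ nor on the sign.

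Fix the sign. Let $\Lambda_w$ be the density of one observation with respect to $P_*$, multiplied by $\mathrm I(|\eta|\le1)$. If $\bar f$ is the marginal mass function of $Y$, Jensen's inequality gives $\bar f(y)\ge\exp(-\E e^\eta)/y!$. Hence, for $|\eta|\le1$,
\[
\sum_yf(y;e^\eta)^2/\bar f(y)\le\exp\{(e^\eta-1)^2+\E e^\eta-1\}\le1+C(\eta^2+\tau^2).
\]
Under $P_*$, the density ratio of $(w'z,\xi)$ has second moment $(1-\tau^2)^{-1}$ and bounded fourth moment. It follows that $\E_*\Lambda_w^2\le1+C\tau^2$.

Expansion in Hermite polynomials of $w'z$ gives $\E_*\Lambda_w\Lambda_{\wt w}=\sum_{j\ge0}c_j(w'\wt w)^j$ with $c_j\ge0$. The pair $(\xi,Y)$ has the same law as under $P_*$, so $c_0\le1$. Also $c_0\ge(\E_*\Lambda_w)^2\ge1-2\tau^2$. Therefore
\[
0\le\E_*\Lambda_w\Lambda_{\wt w}\le1+C\tau^2|w'\wt w|.
\]
Let $\bar\Lambda$ be the average of $\prod_i\Lambda_w(Z_i)$ over uniform $w$. Then $\E_*\bar\Lambda\to1$ by the normal tail bound, and
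\[
\E_*\bar\Lambda^2\le\E\exp(Cn\tau^2|w'\wt w|)\to1,
\]
because $\sqrt p\,w'\wt w$ is uniformly sub-Gaussian for independent uniform $w,\wt w$. For either sign, the mixture over $w$ thus approaches $P_*^n$ in total variation. The first coordinates for the two signs differ by $2\tau^2\gg n^{-1/2}$.
\end{proof}

\begin{rem}\label{rem:fixed}
Small leverages of a fixed design cannot replace (a.1), as the usual moment matching argument \citep[see][]{WY} shows. Take a one-way layout with $p$ groups of any fixed size $\ell$, so that all leverages equal $1/\ell$. Let $J=\lfloor(\log p)/20\rfloor$. Draw the group rates independently from the law with mass $2^{1-J}\binom Jj$ at $1+j/J$ for even $j\le J$, or from the corresponding law for odd $j$. The two means of a smooth function $\chi$ differ by $\pm2^{1-J}J^{-J}\E\chi^{(J)}(\Theta)$, where $\Theta\in[1,2]$ has a law free of $\chi$. For $\chi=\log$, the gap is at least $e^{-4J}\ge p^{-1/5}$. Since $\sum_k|\partial_\la^Jf(k;\ell\la)|\le(2\ell)^J$, the two laws of the data are within $p(\ell/J)^J\to0$ in total variation. The average log rate therefore cannot be estimated at the rate $n^{-1/2}$.
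\end{rem}

\section{Generalized Poisson regression}\label{s:gp}
The GP distribution of \citet{CJ}, in the parametrization of \citet{Famoye}, has mean $\la$ and variance $\la(1+\varphi\la)^2$. For $0\le\varphi\le K$, each of its moments is bounded by a polynomial in $\la$. With $\cF=M$ we have $g=-1$ in the component $k=0$, so $\psi(Z,u)$ reduces to $d\,\{Y-e^{x'(b+u)}\}$. The dispersion then need not be modelled. The next theorem covers, in particular, GP regression with an unknown function $\varphi(x)\in[0,K]$.

\begin{thm}
Let $\cF=M$. Replace the Poisson assumption by
\[
\E(Y\mid x)=e^{x'\beta_0},\qquad\operatorname{Var}(Y\mid x)\ge e^{x'\beta_0}/K,\qquad\|Y\|_q\le K_q\quad(q\ge2),
\]
where the $K_q$ do not depend on $n$. Then Theorem \ref{thm:main} holds, with $\kappa_0$ and $C$ depending also on the $K_q$.
\end{thm}
\begin{proof}
For $\cF=M$, the Poisson law was used only for the conditional mean, for the moments of $Y$, and for the lower bound on $\Sigma$ in Lemma \ref{lem:lin}. The first two are now assumed. By (\ref{eq:phi}) and the condition on the variance, $\Sigma$ is at least $1/K$ times its value in the Poisson model, which gives the third.
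\end{proof}

\section{Conclusion}
We have extended the asymptotic normality of MD estimation in Poisson regression from a fixed number of predictors to a number proportional to the sample size, without knowledge of their distribution. The order of the dimension is optimal. Our constant $\kappa_0$, however, is small and depends on $K$, and we have not determined its best value. We also make no claim about computation, since direct evaluation of the pilot and of (\ref{eq:est}) takes more than polynomial time. Both questions are left for future research.

\end{document}
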